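# The Minimax Regret of Lifelong Linear Bandits with Arbitrary Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that meets many related bandit problems should eventually pay only for what distinguishes them. We determine how quickly this happens when $M$ linear bandits in $\mathbb R^d$ arrive one after another and share an unknown $k$-dimensional representation. Each task has horizon $T$ and its own action set. The known lower bound on the regret is $Mk\sqrt T+d\sqrt{kMT}$, while the known guarantee for general action sets has $M\sqrt{dkT}$ in place of the first term. We show that neither is the answer. For adaptively chosen tasks, $T\ge d^3$ and every rank $k\le\min\{d,M\}$, the minimax regret is
$$Mk\sqrt T+d\sqrt{kMT}+(dM)^{3/4}\sqrt{kT}$$
up to a factor $O(\sqrt{\log T})$. Matching a learner that knows the representation therefore takes about $d^3/k^2$ tasks. For general classes of $e^H$ representations with $6dk\le H\le dM$, we determine the minimax regret up to universal constants. There, the additional term is necessary even for i.i.d. tasks on the unit ball.

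# 1 Introduction

Much of modern machine learning reuses features. A large model maps inputs to a short vector, and each new task only fits a linear layer on top. In bandit problems the features matter twice, because they also tell the learner which actions are worth trying. With slightly wrong features, it may never collect the data that would reveal the mistake.

The standard model of this situation has $M$ linear bandits whose parameters lie in an unknown $k$-dimensional subspace of $\mathbb R^d$ [1]. Every learner suffers regret
$$\Omega\big(Mk\sqrt T+d\sqrt{kMT}\big).\tag{1.1}$$
The first term pays for the task-specific weights and the second for the subspace. On the unit ball, with diverse tasks of constant norm, this rate can be attained [3]. For general action sets, Hu et al. [2] obtain
$$\widetilde O\big(M\sqrt{dkT}+d\sqrt{kMT}\big)\tag{1.2}$$
when the tasks are played concurrently, and they leave the gap of $\sqrt{d/k}$ open. Under (1.2), the regret per task depends on $d$ however many tasks are seen.

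We find the minimax regret for general action sets in the *lifelong* protocol. Tasks arrive in sequence, each may depend on the past, and each keeps its action set for its $T$ rounds. The answer is (1.1) with a third term, $(dM)^{3/4}\sqrt{kT}$, which dominates for $d\le M\le d^3/k^2$. At $M=d^2/k$, the true rate is a factor $(d/k)^{1/4}$ above (1.1) and the same factor below (1.2).

To see where this term comes from, note that fitting $k$ weights absorbs about $k$ units of noise per task, whichever representation is used. The analysis behind (1.2) treats all $Mk$ units as uncertainty about the representation. Only the *fluctuation* of this amount obscures a comparison between representations, and over $e^H$ candidates the fluctuation is $\sqrt{kMH}$. Our algorithm selects a representation using a score from which the absorbed noise cancels in expectation. It then fits the task while allowing a small correction to the selected features.

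The lower bound faces a different obstacle. A learner with partial knowledge of the subspace can aim its actions at it, which amplifies the signal and speeds up further learning. Our adversary withholds exactly those actions along which the posterior has heavy tails. We show that this stops the acceleration, and that the remaining set still contains a good action until a constant fraction of the representation has been learned.

Section 2 introduces the model and the algorithm, and reduces regret to estimation error. Section 3 bounds this error. Section 4 constructs the adversary. Section 5 combines the two sides, first for linear representations and then for general classes. The appendix states the external results we use.

## 1.1 Related Work

Yang et al. [1] introduced the model and proved (1.1). Their algorithm explores first to learn the subspace and then to learn the weights, and it was sharpened in [3]. These guarantees need ellipsoidal action sets and diverse tasks. Hu et al. [2] remove both requirements and conjecture that (1.2) is tight. Our upper bound also holds in their concurrent protocol, so (1.2) is not tight when each task keeps its action set. They also allow sets that change every round, which we do not treat. Lu et al. [7] study general representation classes through the eluder dimension, and their confidence radius again contains $Mk$.

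In the lifelong protocol, Qin et al. [4] assume diversity and ellipsoidal action sets. Duong et al. [5] remove diversity by running exponential weights on a cover of the subspaces, a device we also use. On ellipsoids they obtain $\widetilde O(Mk\sqrt T+(MT)^{2/3}dk^{1/3}+Md^2+Tkd)$. Up to logarithms, our bound is never larger. The same authors recently gave efficient algorithms and a proof of (1.1) for this protocol [6].

Several of our tools have precedents. Terms of order $\sqrt{dM}$ are familiar from the estimation of singular subspaces [8], and products of independent estimates are used to remove bias in meta-learning [9]. The acceleration that our adversary prevents was identified in bandit phase retrieval [10]. Penalizing the complement of an estimated subspace appears in bilinear bandits [11]. Our exploration uses inverse gap weighting [12], in epochs as in [13] and combined with experimental design as in [14]. The exchange argument for designs is standard; see [15].

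# 2 Bandits and representations

## 2.1 Problem Formulation

Task $m\in[M]$ consists of a descriptor $x_m$ from an arbitrary set $\mathcal X$, a nonempty compact subset $\mathcal A_m$ of the unit ball of $\mathbb R^d$, and a parameter $\theta_m$ with $\|\theta_m\|\le1$. The learner observes $x_m$ and $\mathcal A_m$, plays $a_{m,1},\dots,a_{m,T}\in\mathcal A_m$, and moves to the next task. Its regret is
$$R=\sum_{m=1}^M\sum_{t=1}^T\Delta_m(a_{m,t}),\qquad \Delta_m(a)=\max_{a'\in\mathcal A_m}\langle a'-a,\theta_m\rangle .$$

**Assumption 1 (Rewards).** Each play of $a$ in task $m$ returns a fresh sample from a 1-sub-Gaussian distribution with mean $\langle a,\theta_m\rangle$. This distribution is unknown and may depend on $m$ and $a$.

A *representation* is a map $\varphi:\mathcal X\to\mathbb R^{d\times k}$, where $k\le d$. In a task with descriptor $x$, it assigns the features $\varphi(x)^\top a$ to the action $a$. The learner knows $M$, $T$, a class $\Phi$ of representations and a tolerance $\rho\ge0$.

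**Assumption 2 (Shared representation).** There is $\varphi^*\in\Phi$, fixed before play begins, such that every $\theta_m$ is within distance $\rho$ of the column space of $\varphi^*(x_m)$.

The *linear class* consists of all constant maps. With $\rho=0$, it gives the model of the introduction.

**Assumption 3 (Arrival of tasks).** An adversary chooses task $m$ after seeing the actions and rewards of the earlier tasks.

We call the adversary *oblivious* if it fixes all tasks in advance. Throughout, $c$ and $C$ are positive universal constants and $\|z\|_V^2=z^\top Vz$.

## 2.2 Algorithm

Let $\Phi$ be finite, with $H=\log|\Phi|>0$. Define
$$D=k^2+d\Big(\frac HM+\sqrt{\frac{kH}M}+\rho^2T\Big),\qquad \gamma=\min\Big\{\frac18,\sqrt{\frac H{4kM}}\Big\}.$$
Each task is divided into epochs $e=1,2,\dots$ of length $16n_e$, where $n_e=2^{e-1}d$. The last epoch is cut off at round $T$. Let $\varepsilon_e=\sqrt{D/n_e}$. We drop the task index when it is clear.

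Epoch $e$ starts from an estimate $\hat\theta_{e-1}$, with $\hat\theta_0=0$. It shrinks every action according to its estimated gap:
$$\hat\Delta_{e-1}(a)=\max_{a'\in\mathcal A}\langle a'-a,\hat\theta_{e-1}\rangle,\qquad \omega(a)=\big(1+\hat\Delta_{e-1}(a)/\varepsilon_e\big)^{-1/2},\qquad \tilde a=\omega(a)a .$$
To *query $a$ at precision $r$* means to play it $\lceil r\omega(a)^2\rceil$ times and return $\omega(a)$ times the average reward. The result has mean $\langle\tilde a,\theta\rangle$ and is sub-Gaussian with variance proxy $1/r$.

**Algorithm 1.** For every epoch index $e$, keep a distribution $q^e$ on $\Phi$. It starts uniform and is carried from task to task. Epoch $e$ of a task with descriptor $x$ proceeds as follows, with $n=n_e$.

*First stage: select a representation.*

1. Choose $2d$ actions, repetitions allowed, that maximize the determinant of $\sum_i\tilde a_i\tilde a_i^\top$ on the span of $\mathcal A$. Let $X\in\mathbb R^{2d\times d}$ have rows $\tilde a_i^\top$.
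2. Query each of them twice at precision $n/d$, obtaining $y,y'\in\mathbb R^{2d}$.
3. Let $P_\varphi$ be the orthogonal projection onto the column space of $X\varphi(x)$, and let $S(\varphi)=\frac nd\,y^\top P_\varphi y'$.
4. Multiply $q^e(\varphi)$ by $\exp(\gamma S(\varphi))$, normalize, and draw $\hat\varphi$ from the updated distribution.

*Second stage: fit the task.*

5. Let $c(a)=(X^+)^\top\tilde a$, where $X^+$ is the pseudoinverse, and let $\Lambda=4(I-P_{\hat\varphi})+\frac1{dn}P_{\hat\varphi}$.
6. Choose $4k$ actions, repetitions allowed, that maximize the determinant of $V=\Lambda+U^\top U$, where $U$ has rows $c(a_i)^\top$.
7. Query each of them at precision $n/k$, obtaining $z\in\mathbb R^{4k}$. Set $\hat f=V^{-1}U^\top z$ and $\hat\theta_e=X^+\hat f$.

Each stage uses at most $4n+4d\le8n$ rounds. We pad it to exactly $8n$ rounds with an action that maximizes $\langle a,\hat\theta_{e-1}\rangle$.

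## 2.3 Low estimation error to low regret

We measure the quality of epoch $e$ in task $m$ by the weighted error
$$\xi_{m,e}=\max_{a\in\mathcal A_m}\omega(a)\,|\langle a,\hat\theta_e-\theta_m\rangle| .$$
The selected representation may be poor in any particular task, so this error can only be controlled on average. The next theorem shows that this suffices.

**Theorem 2.1 (Error to regret).** *If every completed epoch satisfies $\frac1M\sum_m\mathbb E\,\xi_{m,e}^2\le64D/n_e$, then*
$$\mathbb E R\le CM\big(\sqrt{DT}+d\log(2T)\big).$$

*Proof.* Gaps are at most 2, so we may assume $T>16d$. Then every epoch that is started has $n_e\le T$. Fix a task and define
$$\beta_0=1,\qquad\beta_e=\tfrac14\beta_{e-1}+\tfrac18\varepsilon_e+2\xi_e^2/\varepsilon_e .$$
We claim that for all $a\in\mathcal A$,
$$|\langle a,\hat\theta_e-\theta\rangle|\le\tfrac14\Delta(a)+\beta_e.\tag{2.1}$$
Applying (2.1) to $a$, to a greedy action and to an optimal action gives
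$$\hat\Delta_e(a)\le\tfrac54\Delta(a)+2\beta_e,\qquad\Delta(a)\le\tfrac43\big(\hat\Delta_e(a)+2\beta_e\big).\tag{2.2}$$
The claim holds for $e=0$. If it holds for $e-1$, then by the AM–GM inequality and (2.2),
$$|\langle a,\hat\theta_e-\theta\rangle|\le\frac{\xi_e}{\sqrt{\varepsilon_e}}\sqrt{\varepsilon_e+\hat\Delta_{e-1}(a)}\le\frac{\varepsilon_e+\hat\Delta_{e-1}(a)}8+\frac{2\xi_e^2}{\varepsilon_e}\le\frac5{32}\Delta(a)+\beta_e .$$
This proves (2.1).

A query consists of $\lfloor r\omega(a)^2\rfloor$ plays and at most one extra play. The extra plays of an epoch cost at most $2(4d+4k)\le16d$. Since $\omega(a)^2\hat\Delta_{e-1}(a)\le\varepsilon_e$ and the precisions sum to $8n_e$, the estimated gaps of all other plays sum to at most $8n_e\varepsilon_e$. By (2.2), the regret of the epoch is at most
$$16d+11n_e\varepsilon_e+43n_e\beta_{e-1}.$$

Let $\bar\beta_e$ be the average of $\mathbb E\beta_e$ over the tasks. The hypothesis gives $\bar\beta_e\le\bar\beta_{e-1}/4+129\varepsilon_e$. Since $\varepsilon_{e-1}=\sqrt2\varepsilon_e$, induction yields $\bar\beta_e\le4^{-e}+200\varepsilon_e$. The average regret of epoch $e$ is therefore at most $C(d+\sqrt{Dn_e})$. Summing over the epochs finishes the proof. ∎

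# 3 Estimation in two stages

Both stages rely on the following property of designs with maximal determinant.

**Lemma 3.1 (Exchange argument).** *Let $\mathcal C$ be a compact set of vectors and $\Lambda\succeq0$. Let $c_1,\dots,c_s\in\mathcal C$ maximize the determinant of $V=\Lambda+\sum_ic_ic_i^\top$. If $V\succ0$ and $\sum_i\|c_i\|_{V^{-1}}^2\le s/2$, then $\|c\|_{V^{-1}}\le1$ for all $c\in\mathcal C$.*

*Proof.* Some $i$ has $\|c_i\|^2_{V^{-1}}\le1/2$, so $V'=V-c_ic_i^\top$ satisfies $\det V'\ge\frac12\det V$. Replacing $c_i$ by $c$ cannot increase the determinant. Hence
$$\det V\ge\det V'\,\big(1+\|c\|^2_{V'^{-1}}\big)\ge\tfrac12\det V\,\big(1+\|c\|_{V^{-1}}^2\big).\qquad∎$$

In the first stage, we apply the lemma on the span of $\mathcal A$ with $\Lambda=0$ and $s=2d$. The sum in its hypothesis equals the dimension of that span. We obtain
$$\|c(a)\|\le1,\qquad X^\top c(a)=\tilde a\qquad\text{for all }a\in\mathcal A.\tag{3.1}$$

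## 3.1 Selecting the representation

We define the *misfit* of $\varphi$ in the current epoch and task as
$$\ell(\varphi)=\frac nd\,\|(I-P_\varphi)X\theta\|^2 .$$
The $2d$ rows of $X$ have norm at most 1, so Assumption 2 gives $\ell(\varphi^*)\le2n\rho^2$. The important feature of the next lemma is that $k$ is multiplied by $\gamma^2$, whereas the misfit is multiplied by $\gamma$.

**Lemma 3.2 (Comparing two scores).** *Conditionally on everything that precedes the first stage, every $\varphi\in\Phi$ satisfies*
$$\mathbb E\exp\Big(\gamma\big(S(\varphi)-S(\varphi^*)\big)+\frac\gamma2\ell(\varphi)\Big)\le\exp\big(4\gamma^2k+3\gamma n\rho^2\big).$$

*Proof.* Let $b=\sqrt{n/d}\,X\theta$ and $\Pi=P_\varphi-P_{\varphi^*}$. The matrix $\Pi$ has rank at most $2k$ and norm at most 1. Moreover,
$$b^\top\Pi b=\ell(\varphi^*)-\ell(\varphi),\qquad\|\Pi b\|^2\le2\ell(\varphi)+2\ell(\varphi^*).$$
For independent vectors $\eta,\eta'$ with independent, centered, 1-sub-Gaussian coordinates,
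$$S(\varphi)-S(\varphi^*)=b^\top\Pi b+\eta^\top\Pi b+\eta'^\top\Pi(b+\eta).$$
Integrating out $\eta'$ contributes a factor of at most $\exp(\gamma^2\|\Pi b\|^2+\gamma^2\|\Pi\eta\|^2)$. By Cauchy–Schwarz,
$$\mathbb E\,e^{\gamma\eta^\top\Pi b+\gamma^2\|\Pi\eta\|^2}\le e^{\gamma^2\|\Pi b\|^2}\big(\mathbb E\,e^{2\gamma^2\|\Pi\eta\|^2}\big)^{1/2}.$$
With an independent standard Gaussian vector $g$,
$$\mathbb E\,e^{2\gamma^2\|\Pi\eta\|^2}=\mathbb E\,e^{2\gamma g^\top\Pi\eta}\le\mathbb E\,e^{2\gamma^2\|\Pi g\|^2}\le(1-4\gamma^2)^{-k}\le e^{8\gamma^2k}.$$
Altogether,
$$\log\mathbb E\,e^{\gamma(S(\varphi)-S(\varphi^*))}\le\gamma\big(\ell(\varphi^*)-\ell(\varphi)\big)+4\gamma^2\big(\ell(\varphi)+\ell(\varphi^*)\big)+4\gamma^2k.$$
It remains to use $4\gamma^2\le\gamma/2$ and $\ell(\varphi^*)\le2n\rho^2$. ∎

The algorithm draws $\hat\varphi$ *after* the update. For this reason the next lemma needs no bound on the misfits, even when a task points in a previously unseen direction.

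**Lemma 3.3 (Average misfit).** *In every completed epoch,*
$$\frac1M\sum_{m=1}^M\mathbb E\,\ell_m(\hat\varphi_m)\le\frac{16H}M+8\sqrt{\frac{kH}M}+6n\rho^2.$$

*Proof.* Let $q_m$ be the distribution of this epoch after task $m$, and let $Z_m(\varphi)=S_m(\varphi)-S_m(\varphi^*)$. The update rule gives
$$q_m(\varphi)=\frac{q_m(\varphi^*)}{q_{m-1}(\varphi^*)}\,q_{m-1}(\varphi)\,e^{\gamma Z_m(\varphi)}.$$
By Jensen's inequality,
$$\frac\gamma2\sum_\varphi q_m(\varphi)\ell_m(\varphi)\le\log\frac{q_m(\varphi^*)}{q_{m-1}(\varphi^*)}+\log\sum_\varphi q_{m-1}(\varphi)\,e^{\gamma Z_m(\varphi)+\gamma\ell_m(\varphi)/2}.$$
The first term telescopes to at most $H$. The weights $q_{m-1}$ are determined before task $m$. By Jensen's inequality and Lemma 3.2, the second term therefore has expectation at most $4\gamma^2k+3\gamma n\rho^2$. The average misfit is thus at most $2H/(\gamma M)+8\gamma k+6n\rho^2$. Substituting $\gamma$ gives the claim. ∎

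## 3.2 Ridge regression around an inexact representation

Freezing $\hat\varphi$ would leave a misspecified $k$-dimensional bandit, whose usual analysis amplifies the error by $\sqrt k$. The penalty $\Lambda$ avoids this by letting the estimate leave the selected subspace.

**Lemma 3.4 (Error of the second stage).** *Conditionally on everything that precedes the second stage,*
$$\mathbb E\,\xi^2\le\frac{4\big(k^2+d\,\ell(\hat\varphi)\big)}n.$$

*Proof.* Let $V_+=4I+U^\top U$. By (3.1), $\operatorname{tr}(UV_+^{-1}U^\top)\le k$. The matrix $V_+-V$ is positive semidefinite with rank at most $k$, and hence so is $U(V^{-1}-V_+^{-1})U^\top$. The latter is bounded above by $UV^{-1}U^\top\preceq I$, so its trace is at most $k$. Thus
$$\operatorname{tr}(UV^{-1}U^\top)\le2k.$$
Lemma 3.1 with $s=4k$ now gives $\|c(a)\|_{V^{-1}}\le1$ for every $a$.

Let $f=X\theta$. By (3.1), $\omega(a)\langle a,\hat\theta_e-\theta\rangle=\langle c(a),\hat f-f\rangle$, so $\xi\le\|\hat f-f\|_V$. Write $z=Uf+\eta$, where $\eta$ has independent centered coordinates of variance at most $k/n$. Then $\hat f-f=V^{-1}(U^\top\eta-\Lambda f)$. Using $V\succeq\Lambda$ and $\|f\|^2\le2d$,
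$$\mathbb E\|\hat f-f\|_V^2\le\frac kn\operatorname{tr}(UV^{-1}U^\top)+f^\top\Lambda f\le\frac{2k^2+4d\,\ell(\hat\varphi)+2}n.\qquad∎$$

Lemmas 3.3 and 3.4 verify the hypothesis of Theorem 2.1. We have proved the upper bound.

**Theorem 3.5 (Regret of Algorithm 1).** *Under Assumptions 1–3,*
$$\mathbb ER\le C\Big(Mk\sqrt T+\sqrt{dMTH}+\sqrt{dT}\,M^{3/4}(kH)^{1/4}+\rho\sqrt d\,MT+Md\log(2T)\Big).$$

The theorem also holds when the tasks are fixed in advance and played concurrently. The stages have deterministic lengths, and an epoch uses other tasks only through their first stage of the same epoch. We can therefore run all first stages together and then perform the updates in the order $m=1,\dots,M$.

# 4 Information about the representation

We now turn to lower bounds, in which the reward noise is standard Gaussian. Each lower bound averages over a fixed randomized adversary, so we may take the learner to be deterministic.

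## 4.1 A signal with a hidden sign

A signal of energy $v$ normally carries information of order $v$. If its sign is unknown and $v$ is small, it carries only order $v^2$. We need this fact for adaptive measurements.

**Lemma 4.1 (Hidden sign).** *Let $y_t=sg_t+\eta_t$ for $t\le T$, where $s$ is a uniform sign, the $\eta_t$ are independent standard Gaussians, and $g_t$ is a bounded function of $y_1,\dots,y_{t-1}$. Let $v=\sum_tg_t^2$ and $\mu_t=\mathbb E[s\mid y_1,\dots,y_{t-1}]$. For a universal constant $C_0$, both*
$$\mathrm{KL}\big(\mathrm{law}(y)\,\|\,N(0,I_T)\big)\qquad\text{and}\qquad\mathbb E\sum_tg_t^2\mu_t^2$$
*are at most $C_0\,\mathbb E\min\{v,v^2\}$.*

*Proof.* Given the past, the density of $y_t$ with respect to $N(0,1)$ has second moment $\cosh g_t^2+\mu_t^2\sinh g_t^2$. The conditional divergence is at most the logarithm of this moment, and hence at most $\min\{g_t^2,g_t^4\}+g_t^2\mu_t^2$. The first terms sum to at most $\min\{v,v^2\}$. By the chain rule, it remains to bound $\mathbb E\sum_tg_t^2\mu_t^2$.

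Define the martingale
$$W_t=\sum_{u\le t}g_u\eta_u\,\mathbf 1\Big\{\sum_{i\le u}g_i^2\le1\Big\},\qquad W_*=\max_t|W_t|.$$
Its conditional variances sum to at most $\min\{v,1\}$, and its increments are conditionally Gaussian. Lemma A.3 gives $\mathbb EW_*^4\le C\,\mathbb E\min\{v,1\}^2$.

If $v>1$, then $\sum_tg_t^2\mu_t^2\le v$. If $v\le1$, then $\mu_t=\tanh(\sum_{u<t}g_uy_u)$ satisfies $|\mu_t|\le v+W_*$. In that case
$$\sum_tg_t^2\mu_t^2\le2v^3+2vW_*^2\le3v^2+W_*^4.$$
Taking expectations completes the proof. ∎

## 4.2 Action sets that prevent acceleration

Let $T\ge d^3$, $\lambda\in(0,1]$ and $\sigma=\sqrt{\lambda/T}$. Draw $B$ uniformly from $\{\pm1\}^{d\times k}$, with columns $b_1,\dots,b_k$. Independently, draw $s_1,\dots,s_M$ uniformly from $\{\pm1\}^k$ and set
$$\theta_m=\sigma Bs_m .$$
Then $\|\theta_m\|\le\sigma k\sqrt d\le1$. Let $\mathcal F_m$ be the history of the first $m$ tasks. In task $m$, the adversary offers the action set
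$$\mathcal G_m=\Big\{a:\ \|a\|\le1,\quad\frac1k\sum_{j=1}^k\mathbb E\big[e^{\langle a,b_j\rangle^2/4}\,\big|\,\mathcal F_{m-1}\big]\le3\Big\}.$$
This set is compact, contains $0$, and is a function of the past actions and rewards.

A centered 1-sub-Gaussian variable $Y$ satisfies $\mathbb Ee^{Y^2/4}\le\sqrt2$. Hence $\mathcal G_1$ is the whole unit ball. The same bound applies to $\langle a,b\rangle$ when $b\in\{\pm1\}^d$ is fixed and $a$ is uniform on $\mathcal Q=\{\pm d^{-1/2}\}^d$. By Markov's inequality, *whatever the posterior is*,
$$|\mathcal G_m\cap\mathcal Q|\ge\tfrac12|\mathcal Q|.\tag{4.1}$$

Within a task, the learner can still correlate its actions with $B$. Such correlation itself requires information, so the following proof bounds the information in terms of itself.

**Lemma 4.2 (Slow accumulation of information).** *Let $\lambda\le1/(16C_0)$ and $C_1=768C_0$. For every learner,*
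$$I(B;\mathcal F_M)\le C_1Mk\lambda^2,\qquad\mathbb E\sum_{m,t}\langle a_{m,t},\theta_m\rangle\le\sqrt{C_1}\,Mk\lambda\sqrt T.$$

*Proof.* Define
$$u_{m,j}=\frac1T\sum_t\langle a_{m,t},b_j\rangle^2,\qquad F(u)=\tfrac18\min\{u,\lambda u^2\},\qquad\Psi=8\lambda\sum_{m,j}\mathbb EF(u_{m,j}).$$
Let $\Xi_j$ consist of all columns $b_i$ and all signs $s_{m,i}$ with $i\ne j$. Put $J_j=I(b_j;\mathcal F_M\mid\Xi_j)$. Since $b_j$ is independent of $\Xi_j$, the chain rule gives
$$I(b_j;\mathcal F_M)\le J_j,\qquad I(B;\mathcal F_M)\le\sum_jJ_j.$$

Condition on $b_j$, $\Xi_j$ and $\mathcal F_{m-1}$, and subtract the contribution of the other columns from the rewards of task $m$. What remains is the experiment of Lemma 4.1, with $s=s_{m,j}$, $g_t=\sigma\langle a_{m,t},b_j\rangle$ and $v=\lambda u_{m,j}$.

The information $J_j$ is at most the expected divergence from any reference law that depends only on $\Xi_j$. We take the law in which column $j$ is deleted from the rewards. The chain rule over tasks and Lemma 4.1 give
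$$\sum_jJ_j\le C_0\Psi.\tag{4.2}$$

Next, let $b_j'$ be a sample from the posterior of $b_j$ given $\mathcal F_{m-1}$, conditionally independent of task $m$. Define $u'_{m,j}$ by using $b_j'$ in place of $b_j$. Lemma A.1, applied conditionally on $\mathcal F_{m-1}$, and $\log x\le x-1$ give
$$\mathbb EF(u_{m,j})\le I(b_j;\mathcal F_m\mid\mathcal F_{m-1})+\mathbb E\big[e^{F(u'_{m,j})}-1\big].$$
For $u\ge0$,
$$e^{F(u)}-1\le F(u)e^{F(u)}\le\tfrac\lambda8u^2e^{u/8}\le16\lambda e^{u/4}.$$
All actions of task $m$ lie in $\mathcal G_m$, so Jensen's inequality gives
$$\sum_j\mathbb E\,e^{u'_{m,j}/4}\le\frac1T\sum_{t,j}\mathbb E\,e^{\langle a_{m,t},b_j'\rangle^2/4}\le3k.$$
Summing over $m$ and $j$ and using (4.2),
$$\Psi\le8\lambda\Big(\sum_jI(b_j;\mathcal F_M)+48\lambda kM\Big)\le8\lambda C_0\Psi+384Mk\lambda^2.$$
Since $\Psi$ is finite and $8\lambda C_0\le1/2$, we get $C_0\Psi\le C_1Mk\lambda^2$. With (4.2), this proves the first claim.

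In the notation of Lemma 4.1, column $j$ contributes $\mathbb E[sg_t]=\mathbb E[\mu_tg_t]$ to the expected reward of a round. There are $MTk$ such terms. By Cauchy–Schwarz and Lemma 4.1, they sum to at most $\sqrt{MTk\cdot C_0\Psi}$. This proves the second claim. ∎

We still have to show that the adversary has not withheld the good actions.

**Theorem 4.3 (Regret against the adversary).** *There are universal constants $c_0\in(0,1)$ and $d_0$ with the following property. Let $d\ge d_0$ and $\lambda\le c_0\min\{1,\sqrt{d/M}\}$. Then Lemma 4.2 applies, and every learner has expected regret at least $\frac14M\sqrt{\lambda dkT}$. This holds even if the learner is compared only with the best action of $\mathcal G_m\cap\mathcal Q$.*

*Proof.* Take $c_0\le1/(16C_0)$ and fix $m$. Lemma 4.2 gives $I(B;\mathcal F_{m-1})\le C_1c_0^2dk$. Apply Lemma A.2 to the posterior of $B$. We obtain a uniform matrix $B'$, independent of $\mathcal F_{m-1}$, with
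$$\mathbb E\|B-B'\|_F^2\le(8C_1c_0^2)^{1/2}dk.$$
The signs $s_m$ are independent of $(B,B',\mathcal F_{m-1})$. Hence
$$\mathbb E\|(B-B')s_m\|\le(8C_1c_0^2)^{1/4}\sqrt{dk}.$$

The vector $\zeta=B's_m$ is independent of $\mathcal F_{m-1}$, and its coordinates are independent sums of $k$ signs. Let $a'=\operatorname{sign}(\zeta)/\sqrt d$, with ties broken at random. Then $a'$ is uniform on $\mathcal Q$, and Lemma A.4 gives $\mathbb E\langle a',\zeta\rangle\ge\sqrt{dk/2}$.

By (4.1), the uniform law on $\mathcal G_m\cap\mathcal Q$ has divergence at most $\log2$ from the uniform law on $\mathcal Q$. A second application of Lemma A.2 gives a random $a\in\mathcal G_m\cap\mathcal Q$ with $\mathbb E\|a-a'\|^2\le\sqrt{6/d}$. Since $\mathbb E\|\zeta\|^2=dk$,
$$\mathbb E\langle a,Bs_m\rangle\ge\sqrt{dk}\,\Big(2^{-1/2}-(6/d)^{1/4}-(8C_1c_0^2)^{1/4}\Big)\ge\tfrac12\sqrt{dk}$$
for large $d_0$ and small $c_0$.

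The best actions therefore earn at least $\frac12MT\sigma\sqrt{dk}=\frac12M\sqrt{\lambda dkT}$ in expectation. By Lemma 4.2 and $k\le d$, the learner earns at most $\sqrt{C_1c_0}\,M\sqrt{\lambda dkT}$. We finally require $C_1c_0\le1/16$. ∎

# 5 The minimax regret

The first two terms of each lower bound follow from a classical single-task bound. We include its proof because we need the averaged form.

**Lemma 5.1 (One linear bandit).** *Let $p\le d$, $N\ge p^2$ and $\alpha^2=p/(4N)$. Let $\theta$ be uniform on $\{\pm\alpha\}^p\times\{0\}^{d-p}$. In $N$ rounds on the unit ball, every learner has expected regret at least $p\sqrt N/4$.*

*Proof.* Condition on the coordinates other than $i$, and compare with the law in which $\theta_i=0$. This shows that the history carries information at most $\frac{\alpha^2}2\sum_t\mathbb Ea_{t,i}^2$ about $\theta_i$. By Pinsker's inequality, the posterior mean of $\theta$ has expected squared norm at most $\alpha^4N$ in every round. The expected reward per round is thus at most $\alpha^2\sqrt N=p/(4\sqrt N)$, while the optimum is $p/(2\sqrt N)$. ∎

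Giving each task an independent parameter with $p=k$ forces regret
$$Mk\sqrt T/4,\tag{5.1}$$
even when the representation is known. Alternatively, form $J\le M$ groups of $\lfloor M/J\rfloor$ tasks and give each group one independent parameter with $p=d$. Leftover tasks get the parameter $0$. This forces regret
$$c\,d\sqrt{JMT}.\tag{5.2}$$

## 5.1 Linear representations

**Theorem 5.2 (Minimax regret, linear class).** *Let $k\le\min\{d,M\}$ and $T\ge d^3$. Let $R^*$ be the minimax expected regret for the linear class under Assumptions 1–3 with $\rho=0$. Define*
$$\mathfrak R=Mk\sqrt T+d\sqrt{kMT}+(dM)^{3/4}\sqrt{kT}.$$
*Then $c\,\mathfrak R\le R^*\le C\,\mathfrak R\sqrt{\log(2T)}$.*

In particular, regret $O(k\sqrt T)$ per task requires $M=\Omega(d^3/k^2)$, and $M\ge d^3\log(2T)/k^2$ suffices. The bound (1.1) would suggest $d^2/k$. In the instance that gives the third term, the weights $s_m$ are i.i.d. and isotropic, so the term is not caused by a lack of diversity.

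*Proof.* For the upper bound, let $\rho=(dT)^{-1/2}$. Let $\Phi$ be a $\rho$-net, in operator norm, of the $d\times k$ matrices with norm at most 1. The volume bound gives $H\le dk\log(3/\rho)\le Cdk\log(2T)$. Write $\theta_m=Bw_m$, where $B$ has orthonormal columns and $\|w_m\|\le1$. The net point closest to $B$ satisfies Assumption 2, so Theorem 3.5 applies. Its last two terms are $O(M\sqrt T)$ because $T\ge d^3$.

For the lower bound, (5.1) and (5.2) with $J=k$ give the first two terms. If $M<d$, the third term is smaller than the second. If $d<d_0$, it is at most a constant times the first. Otherwise, Theorem 4.3 with $\lambda=c_0\sqrt{d/M}$ gives regret at least $\frac14\sqrt{c_0}\,(dM)^{3/4}\sqrt{kT}$. ∎

For very long horizons, the adversary does not need to change the action set at all.

**Corollary 5.3 (One common action set).** *Let $3\le k\le d\le M$ and $d\ge d_0+2$. There is a finite set $\mathcal A\subset\mathbb R^d$ such that, for all $T\ge T_0(d,M)$, an adversary that uses $\mathcal A$ in every task can force expected regret $c(dM)^{3/4}\sqrt{kT}$ for the linear class.*

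*Proof.* Use the construction of Section 4.2 with $(d-2,k-2)$ in place of $(d,k)$, and with $\lambda=c_0\sqrt{(d-2)/M}$. Assign distinct unit vectors $u_E\in\mathbb R^2$ to the nonempty sets $E\subseteq\mathcal Q$, and let
$$\mathcal A=\{(u_E,a)/\sqrt2:\ a\in E\subseteq\mathcal Q\}.$$
Task $m$ has parameter $(u_{E_m}/2,\sqrt2\,\theta_m)$, where $E_m=\mathcal G_m\cap\mathcal Q$. These parameters lie in a fixed subspace of dimension at most $k$, and have norm at most 1 for large $T$. Call a play *stray* if $E\ne E_m$. The adversary computes $\mathcal G_m$ from the earlier plays that were not stray, after subtracting the known contribution of the first two coordinates.

Fix $d$ and $M$, and let $T\to\infty$. Since $\|\theta_m\|=O(T^{-1/2})$, every stray play costs at least a positive constant. We may therefore assume that the expected number of stray plays is at most $T^{3/4}$.

Delete the term $\langle a,\theta_m\rangle$ from the rewards of stray plays. The divergence from the original joint law to the modified one is $O(T^{-1/4})$. The modified game is that of Theorem 4.3, with each stray play read as the action $0$. The regret against $E_m$ in this reading is always $O(\sqrt T)$, and for large $T$ it never exceeds the actual regret. By Pinsker's inequality, its expectations under the two laws differ by $o(\sqrt T)$. Theorem 4.3 now gives the claim. ∎

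## 5.2 General classes of representations

For general classes, Theorem 3.5 is tight without any logarithmic factor, and the adversary need not adapt.

**Theorem 5.4 (Minimax regret, general classes).** *Let $6dk\le H\le dM$, $T\ge d^3$ and $\rho=0$. The largest minimax expected regret over classes with $\log|\Phi|\le H$ is*
$$\Theta\Big(Mk\sqrt T+\sqrt{dMTH}+\sqrt{dT}\,M^{3/4}(kH)^{1/4}\Big).$$
*The lower bound holds for an oblivious adversary, with the unit ball as every action set.*

The idea is to hash the representation afresh in every task. Partial knowledge of it then says almost nothing about where to aim.

*Proof.* The upper bound is Theorem 3.5. The first two terms of the lower bound follow from (5.1) and from (5.2) with $J=\lfloor H/d\rfloor$. In the latter case, the descriptor names the group, and the class has $2^{dJ}\le e^H$ elements.

The third term is at most a constant times the sum of the other two if $M<H/k$, if $M>d^2H$, or if $d$ is bounded by a universal constant. We therefore assume that $H/k\le M\le d^2H$, and that $d$, and hence $H$, is large.

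*Construction.* Let $h=\lfloor H/\log2\rfloor$. A descriptor is an affine map $x:\mathbb F_2^h\to\mathbb F_2^{d\times k}$. For $\kappa\in\mathbb F_2^h$, let $\varphi_\kappa(x)=(-1)^{x(\kappa)}$ entrywise. Draw $\kappa$, the descriptors $x_m$ and the signs $s_m$ independently and uniformly. Set
$$B_m=\varphi_\kappa(x_m),\qquad\theta_m=\sqrt{\lambda/T}\,B_ms_m,\qquad\lambda=c_1\sqrt{H/(kM)},$$
where $c_1\le c_0$ is a small constant. Given $\kappa$, the tasks are i.i.d.

The pair $(\mathcal F_{m-1},x_m)$ determines the learner's strategy in task $m$. Suppose this strategy is run with matrix $B$ and uniform signs. Let $p_{m,B}$ be the density of its rewards and $r_m(B)$ its expected regret. A bar denotes the average over uniform $B$. Put $K_m(B)=\mathrm{KL}(p_{m,B}\|\bar p_m)$. Since $\mathcal G_1$ is the unit ball, Lemma 4.2 and Theorem 4.3 for a single task give
$$\bar K_m\le C_1k\lambda^2,\qquad\bar r_m\ge\tfrac14\sqrt{\lambda dkT}.\tag{5.3}$$
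Also $0\le K_m\le dk$, because $\bar p_m\ge2^{-dk}p_{m,B}$, and $0\le r_m\le2k\sqrt{\lambda dT}$.

*The next matrix is almost uniform.* Let $Z_m=\sum_{i\le m}\log(p_{i,B_i}/\bar p_i)$, evaluated at the observed rewards. Let $\mathcal E_m$ be the event that $Z_i\le H/4$ for all $i\le m$. We claim that for every $[0,1]$-valued function $\psi(B)$ determined by $(\mathcal F_{m-1},x_m)$,
$$\big|\mathbb E\big[\mathbf 1_{\mathcal E_{m-1}}(\psi(B_m)-\bar\psi)\big]\big|\le e^{-H/4}.\tag{5.4}$$

We follow the proof of the leftover hash lemma [16]. Let $\mathbb P_0$ be the law of the history when each task uses a fresh uniform matrix, independent of the descriptors. With respect to counting measure times $\mathbb P_0$, the law of $(\kappa,\mathcal F_{m-1})$ restricted to $\mathcal E_{m-1}$ has density
$$w(\kappa)=2^{-h}e^{Z_{m-1}}\mathbf 1_{\mathcal E_{m-1}}\le2e^{-3H/4}.$$
In particular, $\mathbb E_0\sum_\kappa w(\kappa)\le1$. Over the choice of $x_m$, the matrices $\varphi_\kappa(x_m)$ are uniform and pairwise independent. Hence the left side of (5.4) is at most
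$$\mathbb E_0\sum_B\Big|\sum_\kappa w(\kappa)\big(\mathbf 1\{\varphi_\kappa(x_m)=B\}-2^{-dk}\big)\Big|\le\mathbb E_0\Big(2^{dk}\sum_\kappa w(\kappa)^2\Big)^{1/2}\le\big(2^{dk+1}e^{-3H/4}\big)^{1/2}.$$
Since $H\ge6dk$, this proves (5.4).

*The likelihood ratio stays small.* Let $\tau$ be the first $m$ with $Z_m>H/4$, or $M$ if there is none. By (5.3), (5.4) and $Mdk\le H^4$,
$$\mathbb EZ_\tau=\sum_m\mathbb E\big[\mathbf 1_{\mathcal E_{m-1}}K_m(B_m)\big]\le C_1c_1^2H+H^4e^{-H/4}.$$
The process $e^{-Z_m}$ is a martingale with mean 1, so the negative part of $Z_\tau$ has expectation at most 1. For small $c_1$ and large $H$, Markov's inequality gives
$$\mathbb P(\mathcal E_M^c)\le4(\mathbb EZ_\tau+1)/H\le\tfrac12.$$

*Regret.* Applying (5.3) and (5.4) to $r_m$,
$$\mathbb ER\ge\sum_m\mathbb E\big[\mathbf 1_{\mathcal E_{m-1}}r_m(B_m)\big]\ge M\sqrt{\lambda dkT}\,\Big(\tfrac18-2\sqrt k\,e^{-H/4}\Big)\ge\tfrac1{16}M\sqrt{\lambda dkT}.$$
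Substituting $\lambda$ gives the third term. ∎

# 6 Conclusion

We determined the minimax regret of lifelong linear bandits with arbitrary action sets, for every rank and up to a factor $O(\sqrt{\log T})$. Besides paying for the weights and for the representation, the learner pays for having to infer the representation through weights it does not know. This third cost is $\sqrt{dT}M^{3/4}(kH)^{1/4}$, and it determines how many tasks are needed to reach the known-representation rate.

Our results have three limitations. First, the algorithm enumerates the class, which takes exponential time for linear representations. Second, the matching bounds assume $T\ge d^3$, and Corollary 5.3 needs a much longer horizon. Third, our lower bound for the linear class uses adaptively chosen tasks. For that class with an oblivious adversary, including the concurrent protocol, the upper bound remains valid but we do not claim that it is tight.

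# Appendix: External results

**Lemma A.1 (Donsker–Varadhan inequality; see [20]).** *Let $(Y',Z')$ be distributed as the product of the marginals of $(Y,Z)$. Every bounded function $F$ satisfies $\mathbb EF(Y,Z)\le I(Y;Z)+\log\mathbb Ee^{F(Y',Z')}$.*

**Lemma A.2 (Marton's transportation inequality [17, 20]).** *Let $\nu$ be a distribution on $\{\pm1\}^p$ and let $\nu_0$ be uniform. There is a coupling of $Y\sim\nu$ and $Y'\sim\nu_0$ with expected Hamming distance at most $\sqrt{p\,\mathrm{KL}(\nu\|\nu_0)/2}$. Equivalently, $\mathbb E\|Y-Y'\|^2\le\sqrt{8p\,\mathrm{KL}(\nu\|\nu_0)}$.*

**Lemma A.3 (Burkholder–Rosenthal inequality [18]).** *A martingale $W$ with $W_0=0$ and increments $\delta_t$ satisfies*
$$\mathbb E\max_tW_t^4\le C\,\mathbb E\Big(\sum_t\mathbb E[\delta_t^2\mid\text{past}]\Big)^2+C\sum_t\mathbb E\delta_t^4.$$

**Lemma A.4 (Khintchine inequality [19]).** *A sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/2}$.*
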